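# Separation without deconvolution: how much frequency selectivity turns channel memory into a diversity?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convolutive mixtures with low-rank channels can be separated from space × time data by first deconvolving them. We ask how much of the frequency response has to be excited for separation to be possible. We assume generic filters and sources that have full rank on each of $F$ tones. The number $F$ is at most the filter length, which rules out deconvolution. For noiseless data we give a rank condition on the array responses that is necessary for separation and, with enough tones, sufficient. The solution is then found algebraically. For generic array responses we determine the number of tones required, apart from one boundary value at which we only prove that there are finitely many solutions. With one array of $I$ antennas and $P\ge2$ paths per source, $R$ sources can be separated in this setting only if $R\le I-P$, and exactly $P+2$ tones are needed if $I\ge PR$. Finally, for generic separable channels above an explicit length, we show that confining the sources to a band of width $\epsilon$ amplifies small worst-case perturbations by a factor of order $\epsilon^{-\alpha}$. The exponent $\alpha$ is explicit and does not grow with the filter length.**

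***Index Terms*—convolutive mixtures, source separation, system diversity, compound matrix, canonical polyadic decomposition, identifiability, narrowband limit.**

## I. Introduction

Suppose that $R\ge2$ sources reach each of $N$ widely separated antenna arrays along $P$ paths. Without oversampling, the antenna outputs are

$$\mathbf x_k=\sum_{r=1}^R\mathbf A_r\sum_{l=1}^L\mathbf b_{r,l}\,s^{(r)}_{k-l+1}\in\mathbb C^I. \tag{1}$$

Here $\mathbf A_r\in\mathbb C^{I\times D}$ is block diagonal, with $I=\sum_nI_n$ and $D=NP\ge2$. Its $n$th block $\mathbf A_r^{(n)}\in\mathbb C^{I_n\times P}$ holds the responses of array $n$ and has full column rank. The vectors $\mathbf b_{r,l}\in\mathbb C^D$ hold the filter taps. All quantities on the right-hand side are unknown.

The classical deterministic methods exploit the Toeplitz structure of (1). They leave an instantaneous mixture, which is resolved by assumptions on the sources [2], [3]. Tensor receivers avoid such assumptions, but rely on a third diversity or on a parametric path model [4]–[6]. Sørensen, Van Eeghem and De Lathauwer [1] showed that the channel memory can replace the third diversity. They treated coherent channels ($N=1$, $1<P<L$) and widely separated arrays ($N\ge2$, $P=1$). In their method the data are deconvolved first, and the lag index becomes the missing tensor mode.

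A channel, however, reveals its memory only at the frequencies that the sources excite. One frequency shows no memory at all, whereas deconvolution needs more than $L$ of them. This raises a question that, to our knowledge, has not been considered: *how much of the frequency response must be seen before memory acts as a diversity?*

Our first contribution is to show that deconvolution is not needed. For generic filters and $F\le L$ tones, we characterize the array responses that allow separation when $F$ is large enough. We also reduce the problem to a Generalized EigenValue Decomposition (GEVD).

Our second contribution is quantitative. Define

$$\nu=\sum_{n=1}^N\min\big(I_n-P,\;P(R-1)\big),\qquad c=\nu-R+1,\qquad \phi=\frac{P\nu}{c}, \tag{2}$$

where $\phi$ is used only if $\nu\ge R$. For generic channels and $F\le L$, separation requires $\nu\ge R$. It then fails for $F<\phi$ and succeeds for $F>\phi$. If moreover $L>\phi$, a band of width $\epsilon$ amplifies sufficiently small perturbations by a factor of order $\epsilon^{1-\lceil\phi\rceil}$. Neither the threshold nor the exponent involves $L$.

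The smallest instance ($N=1$, $P=R=2$, $I=4$) is the classical problem of finding the lines that meet given lines in space. Its linearization by Plücker coordinates is used in computer vision [7], and its confluent version belongs to the theory of ruled surfaces [8]. We also use a theorem of Conca and Herzog [9], a passage from symmetric to exterior algebras in the spirit of Gandini [10], the comparison of tangent spaces familiar from tensor identifiability [11], and the commutant approach to block diagonalization [12]. Power laws of a similar form are known in super-resolution [13].

Section II collects the prerequisites. Section III treats arbitrary array responses. Section IV determines the number of tones and the noise amplification. Section V specializes the results to the scenarios of [1], and Section VI concludes.

*Notation:* We write $E=\mathbb C^I=\bigoplus_nE_n$ with $E_n=\mathbb C^{I_n}$. Further, $W_r^{(n)}=\operatorname{range}(\mathbf A_r^{(n)})$, $W_r=\bigoplus_nW_r^{(n)}$ and $W_{\mathcal J}=\sum_{r\in\mathcal J}W_r$. The $k$th compound matrix is $C_k(\cdot)$, and $x_+=\max(x,0)$. A property is *generic* if it holds outside a proper algebraic subset. A constructible function with finitely many values is generically constant. In particular, relabeling the sources does not change its generic value. We use the fiber dimension theorem and generic smoothness as in [17].

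## II. Algebraic Prerequisites

### A. Tone model

Put $\mathbf b_r(z)=\sum_l\mathbf b_{r,l}z^{l-1}$, $\mathbf h_r(z)=\mathbf A_r\mathbf b_r(z)$ and $\mathbf H(z)=[\mathbf h_1(z),\dots,\mathbf h_R(z)]$. Let $z_1,\dots,z_F$ be known, distinct points of the unit circle. The input vector $\sum_f\boldsymbol\sigma_fz_f^{-k}$ produces the output $\sum_f\mathbf H(z_f)\boldsymbol\sigma_fz_f^{-k}$. Collecting the amplitudes of several records, such as trials or OFDM symbols, gives

$$\mathbf X_f=\mathbf H(z_f)\mathbf S_f^T=\sum_{r=1}^R\mathbf h_r(z_f)\,\mathbf s_{r,f}^T,\qquad f=1,\dots,F. \tag{3}$$

Throughout, the matrices $\mathbf S_f$ have full column rank and are otherwise unconstrained.

We say that *separation is unique* if the data determine the terms in (3), up to one permutation of the sources common to all tones. This requires each $\mathbf H(z_f)$ to have full column rank. It then means that every channel $\mathbf H'$ of the form (1) with

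$$\operatorname{range}(\mathbf H'(z_f))=V_f:=\operatorname{range}(\mathbf X_f),\qquad f=1,\dots,F,$$

has, after one permutation, columns proportional to those of $\mathbf H(z_f)$ at every tone.

If $F\le L$, Lagrange interpolation shows that the vectors $\mathbf b_r(z_f)$ are free parameters. They can be rescaled tone by tone at the expense of the sources, so deconvolution is impossible. Accordingly, the source matrix in [1, Lemma II.4], which must have rank $(L+1)R$, has rank at most $FR$.

### B. Three standard results

**Lemma II.1** (Rado [14]). *Generic vectors $\mathbf u_j\in U_j$ of given subspaces are linearly independent if and only if $\dim\sum_{j\in\mathcal J}U_j\ge|\mathcal J|$ for every index set $\mathcal J$.*

**Lemma II.2** (Flanders [15]). *If $\operatorname{rank}(\Psi+t\dot\Psi)\le\operatorname{rank}\Psi$ for all $t\in\mathbb C$, then $\dot\Psi(\ker\Psi)\subseteq\operatorname{range}(\Psi)$.*

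**Lemma II.3** ([16]). *Consider a third-order Canonical Polyadic Decomposition (CPD) in which two factor matrices have full column rank and the third has no zero or proportional columns. It is unique and can be computed by a GEVD.*

### C. Plücker vectors

The vector $\mathbf w_r=C_D(\mathbf A_r)\in\Lambda^DE$ determines $W_r$. The following condition will turn out to govern separability:

$$\dim W_{\mathcal J}\ \ge\ D+|\mathcal J|\qquad\text{for all }\mathcal J\subseteq\{1,\dots,R\}\text{ with }|\mathcal J|\ge2. \tag{4}$$

**Lemma II.4.** *Assume (4). If $\mathbf w\in\Lambda^DE$ satisfies $\mathbf w\wedge\mathbf u_1\wedge\dots\wedge\mathbf u_R=0$ for all $\mathbf u_r\in W_r$, then $\mathbf w\in\operatorname{span}(\mathbf w_1,\dots,\mathbf w_R)$.*

*Proof.* By [9, Sec. 3], nonzero ideals generated by linear forms in a polynomial ring satisfy

$$\mathfrak I_1\cdots\mathfrak I_R=\bigcap_{\mathcal J\ne\emptyset}\Big(\sum_{r\in\mathcal J}\mathfrak I_r\Big)^{|\mathcal J|}.$$

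Put $m=I-D\ge R$. Apply this identity in the symmetric algebra of $E\otimes\mathbb C^m$ to the ideals generated by $W_r\otimes\mathbb C^m$. All ideals involved are multigraded and invariant under permutations of the $m$ copies of $E$. We may therefore pass to the component $E^{\otimes m}$ of multidegree $(1,\dots,1)$, and then to its skew-symmetric part. This gives

$$W_1\wedge\dots\wedge W_R\wedge\Lambda^{m-R}E=\bigcap_{\mathcal J\ne\emptyset}\Lambda^{|\mathcal J|}W_{\mathcal J}\wedge\Lambda^{m-|\mathcal J|}E.$$

The vector $\mathbf w$ annihilates the left-hand side under the perfect pairing $\Lambda^DE\times\Lambda^mE\to\Lambda^IE$. Hence it lies in the sum of the annihilators of the terms on the right.

Extend a basis of $W_{\mathcal J}$ to a basis of $E$. The annihilator of term $\mathcal J$ is spanned by the products of $D$ basis vectors that have more than $\dim W_{\mathcal J}-|\mathcal J|$ factors in $W_{\mathcal J}$. For $|\mathcal J|\ge2$ there are no such products, by (4). For $\mathcal J=\{r\}$ the only one is a multiple of $\mathbf w_r$. ∎

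## III. Separation without deconvolution

### A. Signal subspaces lead to a CPD

Let $I\ge R+D$. Let $\mathbf U_f\in\mathbb C^{I\times(I-R)}$ have full column rank and satisfy $\mathbf U_f^T\mathbf X_f=\mathbf 0$. Stack the matrices $C_D(\mathbf U_1^T),\dots,C_D(\mathbf U_F^T)$ vertically into $\mathbf Z$, and assume that

$$\begin{cases}\mathbf H(z_f)\text{ has full column rank for all }f,\\ \mathbf U_f^T\mathbf A_r\text{ has rank }D-1\text{ for all }r\text{ and }f,\\ \text{the subspaces }\operatorname{range}(\mathbf U_1^T\mathbf A_r)\text{ are pairwise distinct},\\ \dim\ker(\mathbf Z)=R.\end{cases} \tag{5}$$

*Step 1: Find the span of the Plücker vectors.* If a $D$-dimensional subspace $\operatorname{range}(\mathbf A)$ contains a nonzero vector of $V_f$, then $C_D(\mathbf U_f^T)C_D(\mathbf A)=C_D(\mathbf U_f^T\mathbf A)=\mathbf 0$. In particular, $\mathbf w_r\in\ker(\mathbf Z)$.

Define a linear map $\Theta:\Lambda^DE\to E\otimes\Lambda^{D-1}\mathbb C^{I-R}$ by

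$$\Theta(\mathbf u_1\wedge\dots\wedge\mathbf u_D)=\sum_{j=1}^D(-1)^{j-1}\,\mathbf u_j\otimes\bigwedge_{i\ne j}\mathbf U_1^T\mathbf u_i .$$

If $\mathbf u_1\in V_1$, only the first term survives. Thus

$$\Theta(\mathbf w_r)=\mathbf h_r(z_1)\otimes\bar{\mathbf w}_r, \tag{6}$$

where $\bar{\mathbf w}_r\ne\mathbf 0$ is a Plücker vector of $\operatorname{range}(\mathbf U_1^T\mathbf A_r)$. The right-hand sides of (6) are linearly independent. Hence the $\mathbf w_r$ form a basis of $\ker(\mathbf Z)$.

*Step 2: Find the individual subspaces.* Any basis of $\ker(\mathbf Z)$ has the form $\mathbf k_j=\sum_rg_{jr}\mathbf w_r$ with $\mathbf G$ nonsingular. By (6), the tensor with slices $\Theta(\mathbf k_j)$ has a CPD with factor matrices $\mathbf G$, $\mathbf H(z_1)$ and $[\bar{\mathbf w}_1,\dots,\bar{\mathbf w}_R]$. Lemma II.3 yields $\mathbf G$, and hence the $W_r$. By the second line of (5), $W_r\cap V_f$ is the line spanned by $\mathbf h_r(z_f)$. The terms in (3) follow.

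Now consider a column of an alternative channel, with subspace $W'$ and Plücker vector $\mathbf w'$. As in Step 1, $\mathbf w'=\sum_r\lambda_r\mathbf w_r$, and $\Theta(\mathbf w')$ has rank at most one. By (6), this rank is at least two as soon as two of the $\lambda_r$ are nonzero. So $W'=W_r$ for some $r$, and the column lies in $W_r\cap V_f$ at every tone. Since the columns of the alternative channel are independent, different columns give different $r$. We have proved the following.

**Proposition III.1.** *If (5) holds, separation is unique, even among channels with filters of arbitrary length. It can be computed by linear algebra and one GEVD.*

### B. Which array responses allow separation?

**Theorem III.2.** *Fix arbitrary $\mathbf A_1,\dots,\mathbf A_R$ as in (1). Let $F\le L$ and let the filters be generic.*

1. *If (4) holds and $F\ge\binom ID-R$, then (5) holds.*
2. *If (4) fails, separation is not unique.*

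*Proof.* 1) The first line of (5) follows from Lemma II.1.

In $E/W_r$, the images of any $j\ge1$ of the other subspaces span at least $j+1$ dimensions. So Lemma II.1 applies to these images, even when one of them, that of $W_t$, is listed twice. It gives $\dim(W_r+V_f)=D+R-1$ and $W_t\not\subseteq W_r+V_f$. These are the second and third lines.

For the last line, note that $C_D(\mathbf U_f^T)\mathbf w=\mathbf 0$ if and only if $\mathbf w\wedge\mathbf h_1(z_f)\wedge\dots\wedge\mathbf h_R(z_f)=0$. Add the tones one at a time. While the kernel contains a vector outside $\operatorname{span}(\mathbf w_1,\dots,\mathbf w_R)$, Lemma II.4 shows that a further generic tone removes that vector. The dimension therefore drops at each step until it equals $R$.

2) We may assume that every $\mathbf H(z_f)$ has full column rank. Let $\mathcal J$ violate (4), pick $r\in\mathcal J$, and let $Y_f$ be the span of the $\mathbf h_j(z_f)$ with $j\in\mathcal J\setminus\{r\}$. If $W_r\cap Y_f\ne0$ for some $f$, adding a nonzero vector of this intersection to $\mathbf h_r(z_f)$ gives another solution.

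Otherwise $W_{\mathcal J}=W_r\oplus Y_f$ for all $f$. Choose $n$ with $W_r^{(n)}\ne W_{\mathcal J}\cap E_n$. Tilt $W_r^{(n)}$ slightly inside $W_{\mathcal J}\cap E_n$, so that it no longer contains the nonzero $n$th block of $\mathbf h_r(z_1)$. The resulting subspace $W'$ is still complementary to every $Y_f$. Replacing $\mathbf h_r(z_f)$ by its projection onto $W'$ along $Y_f$ gives another solution. ∎

For generic array responses, $\dim W_{\mathcal J}-D=\sum_n\min(I_n-P,Pj)$ with $j=|\mathcal J|-1$. This is concave in $j$ and vanishes at $j=0$. It thus exceeds $j$ for all $1\le j\le R-1$ if and only if it does so for $j=R-1$. Hence **(4) is generically equivalent to $\nu\ge R$.**

## IV. Number of tones and bandwidth

In this section the array responses and the filters are generic, and $\nu\ge R$. Note that $\phi>P$. Put

$$F_0=\begin{cases}\lceil\phi\rceil,&\text{if }I_n\ge PR\text{ for all }n,\\ \lfloor\phi\rfloor+1,&\text{otherwise.}\end{cases}$$

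When tones merge, values of $\mathbf H$ are replaced by derivatives. To treat both situations at once, we work in the algebra

$$\mathcal A=\mathbb C[z]/(q),\qquad q=\prod_{f=1}^F(z-z_f)\quad\text{or}\quad q=(z-z_0)^F,\qquad F\le L.$$

The alternatives to $\mathbf H$ have the form $\mathbf H\mathbf G$ with $\mathbf G$ invertible over $\mathcal A$. Their coefficients lie in $\sum_rW_r$. In Subsections A and B we may therefore replace $E$ by this sum, that is, assume $I_n\le PR$. Then $\dim(E/W_r)=\nu$.

### A. A rank computation

The algebra $\mathcal A$ has finitely many ideals. Call a subspace $B\subseteq\mathcal A$ *transversal* if, for every ideal $\mathfrak a$, either $B\cap\mathfrak a=0$ or $B+\mathfrak a=\mathcal A$. Generic subspaces are transversal.

**Lemma IV.1.** *Fix $W_1$ and transversal subspaces $B_1,\dots,B_N\subseteq\mathcal A$ of a common dimension $p$. For generic $\mathbf h_2,\dots,\mathbf h_R$, the linear map*

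$$\Psi:\mathcal A^{R-1}\to\bigoplus_{n=1}^N\big(E_n/W_1^{(n)}\big)\otimes(\mathcal A/B_n),\qquad(\gamma_2,\dots,\gamma_R)\mapsto\Big[\sum_{j\ge2}\gamma_j\mathbf h_j\Big],$$

*is injective or surjective. Its nullity is thus $\big(F(R-1)-(F-p)\nu\big)_+$.*

*Proof.* Consider the ideal generated by the entries $\gamma_j$ of all kernel vectors. It is generically constant, and by symmetry it does not depend on $j$. Call it $\mathfrak a$.

Suppose that $\dim\mathfrak a+p\le F$, so that $B_n\cap\mathfrak a=0$ for all $n$. For a kernel vector, the $n$th block of $\sum_j\gamma_j\mathbf h_j$ modulo $W_1$ has its entries in $B_n\cap\mathfrak a$. So this sum vanishes modulo $W_1$. By (4) and Lemma II.1, the $\mathbf h_j$ are independent modulo $W_1$ at each root of $q$, and hence over $\mathcal A$. The kernel is therefore zero.

Otherwise $B_n+\mathfrak a=\mathcal A$ for all $n$. Replace $\mathbf b_j$ by $\mathbf b_j+t\dot{\mathbf b}$, with $\dot{\mathbf b}\in\mathcal A^D$ arbitrary. This cannot raise the rank, which is generic. By Lemma II.2, $\operatorname{range}(\Psi)$ contains $[\gamma_j\mathbf A_j\dot{\mathbf b}]$ for every kernel vector. So it contains the image of $W_j\otimes\mathfrak a$ for each $j\ge2$. These $W_j$ span $E$ modulo $W_1$, and $\Psi$ is surjective. ∎

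### B. The number of tones

Let $F\ge P$. View the $n$th block of $\mathbf h_r$ as an element of $E_n\otimes\mathcal A$, that is, as an $I_n\times F$ matrix. Let $\mathcal H$ be the set of $\mathbf H\in\mathcal A^{I\times R}$ that have full column rank at the roots of $q$ and whose blocks all have rank at most $P$. This irreducible variety consists exactly of the reductions modulo $q$ of the channels (1) with full column rank at those roots.

At a generic point, block $n$ of $\mathbf h_r$ has column space $W_r^{(n)}$ and a transversal $P$-dimensional row space $B_r^{(n)}\subseteq\mathcal A$. The tangent vectors to $\mathcal H$ are the matrices whose $r$th column lies in

$$T_r=W_r\otimes\mathcal A+\bigoplus_nE_n\otimes B_r^{(n)}.$$

The data determine the module $v(\mathbf H)=V=\mathbf H\mathcal A^R$. It is a point of a smooth variety, namely a product of Grassmannians or a space of jets of a Grassmannian. The tangent space there is $\operatorname{Hom}_{\mathcal A}(V,\mathcal A^I/V)$. The differential of $v$ sends $\dot{\mathbf H}$ to the homomorphism $\mathbf h_r\mapsto\dot{\mathbf h}_r+V$. Writing $\bar T_r=(T_r+V)/V$, its range is

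$$\{\theta:\ \theta(\mathbf h_r)\in\bar T_r\text{ for all }r\}, \tag{7}$$

and its kernel is $\bigoplus_r(T_r\cap V)$.

Let $\Psi_r$ be the map of Lemma IV.1 with source $r$ in the role of source 1 and $B_n=B_r^{(n)}$. Its target is $\mathcal A^I/T_r$. Hence $T_r\cap V\cong\mathcal A\mathbf h_r\oplus\ker\Psi_r$, and

$$\dim\ker\Psi_r=(P\nu-Fc)_+,\qquad\dim\mathcal A^I/(T_r+V)=(Fc-P\nu)_+. \tag{8}$$

By *rescaling* we mean multiplying the columns by units of $\mathcal A$. This is a free action of a group of dimension $RF$, and it preserves $v$.

**Proposition IV.2.** *Let $\mathbf H\in\mathcal H$ be generic. Up to rescaling, the fiber of $v$ through $\mathbf H$ is infinite if $F<\phi$ and finite if $F\ge\phi$. If $F\ge F_0$, it consists of the column permutations of $\mathbf H$.*

*Proof.* By (8), a generic fiber has dimension $RF+R(P\nu-Fc)_+$. This proves the first two assertions. For the third there are two cases.

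*Case 1: $F>\phi$.* We first show that the alternatives are themselves generic. Take any dense open subset of $\mathcal H$, and let $\mathcal H_1$ be the union of its rescalings. On $\mathcal H\setminus\mathcal H_1$ the fibers of $v$ have dimension at least $RF$. So the image of this set has dimension less than $\dim\mathcal H-RF=\dim v(\mathcal H)$, and a generic fiber avoids it.

Let $\mathbf H'=\mathbf H\mathbf G$ lie in the fiber, rescaled so as to be generic. The spaces (7) for $\mathbf H$ and for $\mathbf H'$ coincide, since both are the tangent space of the image of $v$ at the smooth point $V$. Let $M_r$ be the largest $\mathcal A$-submodule of $\bar T_r$, and define $M'_s$ likewise for $\mathbf H'$. The largest submodule of (7) is $\{\theta:\theta(\mathbf h_r)\in M_r\text{ for all }r\}$. Evaluating it at $\mathbf h'_s=\sum_rg_{rs}\mathbf h_r$ gives

$$M'_s=\sum_rg_{rs}M_r. \tag{9}$$

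Localize at a root $\zeta$ of $q$. By genericity and symmetry, the localized modules $M_r$ and $M'_s$ all have the same dimension. Some entry $g_{ts}$ of column $s$ is a unit at $\zeta$. Then (9) forces $M'_s=M_t$, and so $g_{rs}M_r\subseteq M_t$ for every $r$.

Suppose that the localization of $g_{rs}$ is nonzero for some $r\ne t$. Its multiples then include the one-dimensional ideal $\mathfrak s$ generated by $q/(z-\zeta)$. Since $M_r$ contains the image of $W_r\otimes\mathcal A$, we obtain

$$W_r\otimes\mathfrak s\subseteq T_t+V.$$

As $\mathbf H$ is generic, this inclusion holds for all $r\ne t$ once it holds for one. It also holds trivially for $r=t$. Hence $E\otimes\mathfrak s\subseteq T_t+V$, and the quotient $\mathcal A^I/(T_t+V)$ does not change when $\mathcal A$ is replaced by $\mathcal A/\mathfrak s$. Applying (8) to both algebras gives

$$Fc-P\nu=\big((F-1)c-P\nu\big)_+ .$$

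This is impossible, because $c\ge1$ and $Fc>P\nu$. So at each root, $\mathbf G$ is a permutation matrix times an invertible diagonal matrix. For $q=(z-z_0)^F$ we are done.

For distinct tones, the permutations must still be shown to agree. Suppose that $\mathbf h'_s(z_f)$ is proportional to $\mathbf h_{\pi(f)}(z_f)$ with $\pi$ not constant. Choose $P+1$ tones on which $\pi$ is not constant, and an array $n$ with $I_n>P$. Two distinct subspaces $W_r^{(n)}$ span at least $P+1$ dimensions. By Lemma II.1, the $n$th blocks of the chosen $P+1$ vectors are independent. This contradicts the rank bound on $\mathbf h'_s$.

*Case 2: $I_n=PR$ for all $n$, and $F\ge\phi$.* Now $E=\bigoplus_rW_r$. Let $\mathbf Q\in\mathbb C^{I\times I}$ be block diagonal with $\mathbf QV\subseteq V$. Then $\mathbf Q\mathbf h_r\in T_r\cap V=\mathcal A\mathbf h_r$, say $\mathbf Q\mathbf h_r=\gamma\mathbf h_r$. Hence $\gamma B\subseteq B$ for $B=B_r^{(1)}$.

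Let $\lambda$ be an eigenvalue of $\gamma$ on $B$, and put $\delta=\gamma-\lambda$. If $\delta\neq0$, the ideals $\operatorname{ann}(\delta)$ and $(\delta)$ have dimensions $a$ and $F-a$ with $0<a<F$. Transversality and $P<F$ then give

$$P=\dim\big(B\cap\operatorname{ann}(\delta)\big)+\dim\delta B\le(P+a-F)_++(P-a)_+<P,$$

a contradiction. So $\mathbf Q$ acts as a scalar on each $W_r$.

The subspaces $W'_s$ of an alternative channel span $E$, so their sum is direct. The projector onto $W'_s$ along the others is block diagonal, has rank $D$ and preserves $V$. It must therefore be the projector onto some $W_r$. Finally, $\mathbf h'_s\in V\cap(W_r\otimes\mathcal A)=\mathcal A\mathbf h_r$. ∎

For $F<P$ the rank constraints are void and separation fails trivially. Together with Theorem III.2, we obtain the following result.

**Theorem IV.3.** *Let the array responses and the filters be generic, and let $F\le L$.*

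1. *Separation is not unique if $\nu<R$, or if $\nu\ge R$ and $F<\phi$.*
2. *Separation is unique if $\nu\ge R$ and $F\ge F_0$.*
3. *In the remaining case, where $F=\phi$ and some $I_n<PR$, there are finitely many solutions.*

Case 2 of the proof is constructive. If all $I_n\ge PR$, restrict to the joint column space of the data and solve the linear equations $\mathbf U_f^T\mathbf Q\mathbf X_f=\mathbf 0$ for block-diagonal $\mathbf Q$. The eigenspaces of a generic solution are the $W_r$. This uses the minimal number of tones and has polynomial cost in all dimensions.

### C. Noise amplification in a narrow band

Fix $z_0$ on the unit circle, and let the sources occupy the band $\Omega_\epsilon=\{z_0e^{i\omega}:|\omega|\le\epsilon\}$. Let $\boldsymbol\Pi(z)$ be the orthogonal projector onto $\operatorname{range}(\mathbf H(z))$. For another channel $\mathbf H'$, define the *misfit* and the *separation error* by

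$$\mu(\mathbf H')=\max_{z\in\Omega_\epsilon}\|\boldsymbol\Pi'(z)-\boldsymbol\Pi(z)\|,\qquad e(\mathbf H')=\min_\pi\ \max_{r,\;z\in\Omega_\epsilon}\ \sin\angle\big(\mathbf h'_{\pi(r)}(z),\mathbf h_r(z)\big),$$

where $\pi$ ranges over the permutations. The misfit is the relative accuracy with which $\mathbf H'$ can reproduce every output of $\mathbf H$ at every frequency of the band.

Let $\mathcal C$ be a compact set of parameters in (1) that contains the true parameters in its interior, and on which $\mathbf H'(z_0)$ has full column rank. The worst-case error at noise level $\sigma$ is

$$\mathcal E(\epsilon,\sigma)=\sup\{e(\mathbf H'):\ \mathbf H'\in\mathcal C,\ \mu(\mathbf H')\le\sigma\}.$$

**Theorem IV.4.** *Let $\nu\ge R$ and $L\ge F_0$, let the channel be generic, and put $\alpha=\lceil\phi\rceil-1$. There are constants $\kappa_1,\kappa_2,\kappa_3,\epsilon_0>0$, depending on the channel, $z_0$ and $\mathcal C$, such that for $0<\epsilon\le\epsilon_0$,*

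$$\mathcal E(\epsilon,\sigma)\ge\kappa_1\min(1,\sigma\epsilon^{-\alpha})\qquad\text{for all }\sigma>0,$$

$$\mathcal E(\epsilon,\sigma)\le\kappa_2\,\sigma\epsilon^{-\alpha}\qquad\text{for }0<\sigma\le\kappa_3\epsilon^{F_0-1}.$$

*In particular, if $\phi$ is not an integer or if all $I_n\ge PR$, then $\mathcal E(\epsilon,\sigma)$ is of order $\min(1,\sigma\epsilon^{-\alpha})$ for all $\sigma>0$.*

*Proof.* Let $\mathbf U(z)$ be an analytic basis of the left null space of $\mathbf H(z)$ near $z_0$. Uniformly on $\mathcal C$, the misfit is comparable to $\max_{\Omega_\epsilon}\|\mathbf U^T\mathbf H'\|$. The kernel of $\Psi_1$ is not affected by the reduction to $I_n\le PR$.

*Step 1: Lower bound.* Take $q=(z-z_0)^\alpha$, and note that $P\le\alpha<\phi$. The kernel of $\Psi_1$ has dimension $\alpha(R-1)-(\alpha-P)\nu>0$.

Division by $z-z_0$ identifies the maximal ideal of $\mathcal A$ with $\mathbb C[z]/(z-z_0)^{\alpha-1}$. It turns the intersection of that ideal with $B_1^{(n)}$ into a transversal subspace of dimension $P-1$. By Lemma IV.1, the kernel vectors that vanish at $z_0$ form a space of dimension $\big((\alpha-1)(R-1)-(\alpha-P)\nu\big)_+$, which is smaller. So some $\boldsymbol\gamma\in\ker\Psi_1$ has $\boldsymbol\gamma(z_0)\ne\mathbf 0$.

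The vector $\sum_{j\ge2}\gamma_j\mathbf h_j$ lies in $T_1\cap V$. It is thus the reduction of a first-order variation of $\mathbf h_1$ that leaves $V$ unchanged. The map from the parameters to $V$ has constant rank near a generic point. Hence this variation is tangent to an analytic curve of channels $\mathbf H_t$ with $\mathbf H_0=\mathbf H$, along which $V$ is constant.

The analytic function $\mathbf U(z)^T\mathbf H_t(z)$ is divisible by $t(z-z_0)^\alpha$, so $\mu(\mathbf H_t)=O(|t|\epsilon^\alpha)$. On the other hand, the first column of $\mathbf H_t(z_0)$ is

$$\mathbf h_1(z_0)+t\sum_{j\ge2}\gamma_j(z_0)\mathbf h_j(z_0)+O(t^2).$$

So for small $t$, the error $e(\mathbf H_t)$ is at least a constant times $|t|$. Take $t$ to be a small multiple of $\min(1,\sigma\epsilon^{-\alpha})$.

*Step 2: Channels that fit are close.* We use divided differences at the nodes $z_0e^{i\epsilon j/F_0}$, $0\le j<F_0$. If a function is $O(\mu)$ at the nodes, its divided difference of order $k$ is $O(\mu\epsilon^{-k})$. As $\epsilon\to0$, divided differences converge to the Taylor coefficients at $z_0$, uniformly on compact families of analytic functions.

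Consider a sequence in $\mathcal C$ with $\epsilon\to0$ and $\mu=o(\epsilon^{F_0-1})$. Any limit point $\mathbf H'$ satisfies $\mathbf U^T\mathbf H'\equiv\mathbf 0$ modulo $(z-z_0)^{F_0}$. By Proposition IV.2, its subspaces $W'_r$ are the $W_r$, up to a permutation. Hence, given any neighborhoods of the $W_r$, we can choose $\kappa_3$ and $\epsilon_0$ so that $\mu\le\kappa_3\epsilon^{F_0-1}$ places the permuted $W'_r$ in these neighborhoods.

*Step 3: Local estimate.* It suffices to treat $r=1$. Choose a complement of $W_1^{(n)}$ in each $E_n$, and identify the sum of these complements with $E/W_1$. Then $W'_1$ is the graph of a small block-diagonal map $\mathbf Y:W_1\to E/W_1$. Let $\mathbf J_{\mathbf Y}$ be the projection onto the complement along $W'_1$, so that $\mathbf J_{\mathbf Y}\mathbf h_1=-\mathbf Y\mathbf h_1$.

For $z\in\Omega_\epsilon$, the normalized vector $\mathbf h'_1(z)$ equals $\sum_jg_j\mathbf h_j(z)+O(\mu)$ with bounded $g_j$. Applying $\mathbf J_{\mathbf Y}$ gives

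$$g_1\mathbf Y\mathbf h_1(z)=\sum_{j\ge2}g_j\mathbf J_{\mathbf Y}\mathbf h_j(z)+O(\mu). \tag{10}$$

The vectors $\mathbf J_{\mathbf Y}\mathbf h_j(z)$, $j\ge2$, are uniformly independent for $(\mathbf Y,z)$ near $(\mathbf 0,z_0)$. Hence $g_j=O(\|\mathbf Y\|+\mu)$ for $j\ge2$, and $|g_1|$ is bounded away from zero. It remains to prove that $\|\mathbf Y\|=O(\mu\epsilon^{-\alpha})$.

Let $\mathbf K(\mathbf Y,z)$ be an analytic basis of the left null space of these $R-1$ vectors. By (10), $\mathbf K(\mathbf Y,z)^T\mathbf Y\mathbf h_1(z)=O(\mu)$ on the band. Let $\Phi_{\mathbf Y,\epsilon}$ be the linear map that sends a block-diagonal $\mathbf Y'$ to the divided differences of orders $0,\dots,\alpha$ of $\mathbf K(\mathbf Y,z)^T\mathbf Y'\mathbf h_1(z)$. Then

$$\Phi_{\mathbf Y,\epsilon}(\mathbf Y)=O(\mu\epsilon^{-\alpha}).$$

As $(\mathbf Y,\epsilon)\to(\mathbf 0,0)$, the map $\Phi_{\mathbf Y,\epsilon}$ converges to the corresponding map of Taylor coefficients. We claim that this limit is injective. If $\mathbf Y'$ is in its kernel, then $\mathbf Y'\mathbf h_1=\sum_{j\ge2}\gamma_j\mathbf h_j$ in $(E/W_1)\otimes\mathcal A$, with $q=(z-z_0)^{\alpha+1}$. The $n$th block of the left-hand side has its entries in $B_1^{(n)}$. So $\boldsymbol\gamma\in\ker\Psi_1$, which is zero because $\alpha+1\ge\phi$. Thus $\mathbf Y'\mathbf h_1=\mathbf 0$, and $\mathbf Y'=\mathbf 0$.

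The smallest singular value of $\Phi_{\mathbf Y,\epsilon}$ is therefore bounded below on a fixed neighborhood of $(\mathbf 0,0)$. Step 2 places us in that neighborhood, and $\|\mathbf Y\|=O(\mu\epsilon^{-\alpha})$ follows.

For the last assertion, note that $F_0-1=\alpha$ in the stated cases and that $\mathcal E\le1$. ∎

The same proof applies when $\Omega_\epsilon$ is replaced by any subset containing the $F_0$ nodes of Step 2. Adding further tones inside the band thus leaves the exponent unchanged.

The filter taps behave differently. Replace $\mathbf b_r(z)$ by the remainder of $(1+t(z-z_0))\mathbf b_r(z)$ modulo $(z-z_0)^L$. The normalized taps change by order $|t|$, while the misfit is $O(|t|\epsilon^L)$. So the noise amplification of deconvolution is at least of order $\epsilon^{-L}$, whereas that of separation stays of order $\epsilon^{-\alpha}$ as $L$ grows.

## V. Applications in array processing

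Throughout this section the channels are generic, with $L\ge F$ in statements about tones and $L\ge F_0$ in statements about $\alpha$.

### A. Coherent channels

For $N=1$ and $P\ge2$, the condition $\nu\ge R$ reads $R\le I-P$. If $I\ge PR$, then $\phi=P^2/(P-1)$. Exactly $P+2$ tones are needed, and $\alpha=P+1$, whatever the number of sources. At the maximal load $R=I-P$ we have $\phi=PR$ and $\alpha=PR-1$. Table I shows the transition between these extremes.

**TABLE I.** Threshold $\phi$, sufficient number of tones $F_0$ and exponent $\alpha$ for $N=1$ and $R=4$.

| $P$ | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 3 | 3 |
|---|---|---|---|---|---|---|---|---|---|
| $I$ | 6 | 7 | ≥8 | 7 | 8 | 9 | 10 | 11 | ≥12 |
| $\phi$ | 8 | 5 | 4 | 12 | 7.5 | 6 | 5.25 | 4.8 | 4.5 |
| $F_0$ | 9 | 6 | 4 | 13 | 8 | 7 | 6 | 5 | 5 |
| $\alpha$ | 7 | 4 | 3 | 11 | 7 | 5 | 5 | 4 | 4 |

The bound $R\le I-P$ concerns $F\le L$. A short filter of known length that is excited at more than $L$ frequencies carries additional information. This explains the entry $R=4$ for $I=5$, $P=2$, $L=4$ in [1, Table II].

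### B. Widely separated antenna arrays

If $N\ge2$ and all $I_n\ge PR$, then $\phi=P+P/(NP-1)$. Exactly $P+1$ tones are needed, and $\alpha=P$. A second array thus lowers the exponent by one, and further arrays do not lower it again. For $P=1$, two tones suffice.

The two scenarios of [1] consequently respond very differently to a loss of bandwidth. The parameters of its first experiment ($N=1$, $I=6$, $P=R=2$, $L=4$) give $\alpha=3$. Those of its second experiment ($N=2$, $I_n=5$, $P=1$, $R=3$, $L=2$) give $\alpha=1$. In the narrowband limit, the tolerable noise level falls by about 18 dB per halving of the bandwidth in the first case, and by about 6 dB in the second.

## VI. Conclusion

In the low-rank model (1), channel memory acts as a diversity even when the channel cannot be deconvolved. For generic filters and at most $L$ tones, the rank condition (4) is necessary for separation. With enough tones it is also sufficient, and the solution can be computed by a GEVD. For generic array responses, the single number $\phi$ in (2) gives both the threshold on the number of tones and, when $L\ge F_0$, the exact exponent of the worst-case noise amplification in a narrow band.

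We have not decided uniqueness at $F=\phi$ when some $I_n<PR$, and we have not determined the exponent for filters shorter than $F_0$. Theorem IV.4 describes the separation problem itself. The behavior of the two algebraic methods in noise remains to be studied.
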